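# The Price of Dominant Strategies in Distributionally Robust Mechanism Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** An indivisible good is sold to $I$ bidders with independent private values. If the prior is known, the seller loses nothing by using dominant strategy auctions. We ask whether this remains true if the prior is only known to lie in an ambiguity set, the seller maximizes her worst-case expected revenue, and truthful bidding must be optimal under every prior in the set. For compact families of symmetric and regular priors with continuous positive densities, whose revenue curves are strictly concave on the range of monopoly prices, it does: the optimal mechanism is a second price auction whose reserve is computed from the losing bids. Without concavity, the equivalence fails already for two symmetric and regular priors. We then determine how much dominant strategies can cost when irregular priors are allowed. For ambiguity sets with $K$ priors, the supremum of the revenue ratio is exactly $K$. For values in $[1,H]$, it is $(2C/\pi+o(1))\ln H/\ln\ln H$ as $H\to\infty$, where $C$ is Catalan's constant. Finally, an auction that is truthful under *every* i.i.d. prior can outperform all dominant strategy auctions by a factor that is exponential in $I$, and the advantage is never more than exponential.

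*Key words:* auction, distributionally robust optimization, Knightian preferences, dominant strategies, conjugate function

## 1. Introduction

In the 1890s, stamp dealers in New England were already running second price auctions by mail (Lucking-Reiley 2000). The format suited collectors who knew nothing about their rivals, because the best bid does not depend on what the others do. Auction theory later showed that this convenience is free when the values are independent and their distribution is known. A dominant strategy auction is then optimal among all Bayesian mechanisms (Myerson 1981). In fact, every Bayesian mechanism has a dominant strategy counterpart with the same interim utilities and the same revenue (Manelli and Vincent 2010, Gershkov et al. 2013).

Dominant strategies are most attractive, however, when the distribution is *not* known. For this situation, Koçyiğit et al. (2020) propose a model that builds on Bewley (2002) and Lopomo et al. (2014). The agents share an ambiguity set of priors, and the seller maximizes her worst-case expected revenue. Truthful participation must be optimal under each prior in the set. We call mechanisms with this property *Knightian*. They remain truthful for bidders with maxmin, Hurwicz or Bayesian attitudes towards the ambiguity.

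This model is motivated by the expectation that dominant strategies are needlessly conservative. Yet all optimal and near-optimal mechanisms of Koçyiğit et al. (2020) have dominant strategies. For their support and moment ambiguity sets, the two notions coincide. For independent values, where the notions differ, they leave the optimal mechanism open, even for symmetric and regular priors. Koçyiğit et al. (2018) treat two priors numerically. More recently, Bachrach et al. (2026) proved that dominant strategies are free for certain ambiguity sets defined by expected order statistics. Whitmeyer (2026) identifies the preference domains on which the classical equivalence holds for a single prior. To our knowledge, it has remained unknown how much revenue dominant strategies can cost under several independent priors.

In this paper we answer this question. We compare the best Knightian mechanism with the best dominant strategy mechanism for the same ambiguity set, and we call the ratio of their worst-case revenues the *price of dominant strategies*. Our contributions are as follows.

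1. For compact families of symmetric and regular priors with continuous positive densities, we find the optimal Knightian mechanism under a concavity condition on the revenue curves. It has dominant strategies. Without the condition, the price can exceed 1 with two bidders and two symmetric and regular priors.

2. For ambiguity sets with $K$ independent priors, the supremum of the price is exactly $K$. It is approached for every $I\ge2$ with i.i.d. priors, by mechanisms that are ex-post individually rational and never subsidize a bidder.

3. For independent values in $[1,H]$, the supremum of the price is $(2C/\pi+o(1))\ln H/\ln\ln H$, uniformly in $I$. The upper bound comes from a conversion into dominant strategies that needs no knowledge of the ambiguity set. The lower bound holds with two i.i.d. bidders.

4. Truthfulness under all i.i.d. priors implies dominant strategies for $I=2$, but not for $I\ge3$. On i.i.d. ambiguity sets, the largest advantage of such mechanisms lies between $(I-1)^{I-1}/(I-1)!$ and $I\cdot3.6^{I-1}$.

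The lower bounds in items 2–4 use irregular priors. Some departure from the symmetric and regular case is necessary, because there one additional bidder is worth more than any improvement over the Vickrey auction (Koçyiğit et al. 2020, Theorem 6).

Our results also bear on the foundations of dominant strategies. A direct mechanism that is truthful under all priors has dominant strategies (Ledyard 1978, Bergemann and Morris 2005). Lopomo et al. (2014) obtain related conclusions for sufficiently rich sets of beliefs, and Chung and Ely (2007) give a maxmin foundation under a regularity condition. Work on unknown i.i.d. priors commonly imposes dominant strategies from the outset (Dhangwatnotai et al. 2015, Anunrojwong et al. 2023). Item 4 shows that robustness to the prior alone does not justify this restriction. Our gaps differ from the revelation gap of Feng and Hartline (2018), where equilibrium bids depend on the prior. They also differ from the surplus extraction of Crémer and McLean (1988), which requires correlated values.

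Section 2 formulates the problem. Sections 3–6 establish the four contributions in turn, and Section 7 concludes. The longer proofs are in the appendix.

**Notation.** Random variables carry tildes, and $\boldsymbol v_{-i}$ is the vector $\boldsymbol v$ without its $i$th entry. We write $F^n$ for the $n$-fold product of a distribution $F$, and $x^+=\max\{x,0\}$. Catalan's constant is $C=\sum_{j\ge0}(-1)^j/(2j+1)^2$, so that $2C/\pi\approx0.583$.

## 2. Problem Formulation and Preliminaries

There are $I\ge2$ risk-neutral bidders with private values in $\mathcal V=[\underline v,\overline v]\subseteq\mathbb R_+$. An *ambiguity set* $\mathcal P$ is a nonempty set of product distributions on $\mathcal V^I$. A *mechanism* $(\boldsymbol q,\boldsymbol m)$ consists of bounded Borel functions $q_i\ge0$ and $m_i$ on $\mathcal V^I$ with $\sum_iq_i\le1$. Its expected revenue under $\mathbb P$ is $\mathrm{Rev}_{\mathbb P}(\boldsymbol q,\boldsymbol m)=\mathbb E_{\mathbb P}[\sum_im_i(\tilde{\boldsymbol v})]$. Its interim rules are
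$$Q_i^{\mathbb P}(v)=\mathbb E_{\mathbb P}[q_i(v,\tilde{\boldsymbol v}_{-i})],\qquad M_i^{\mathbb P}(v)=\mathbb E_{\mathbb P}[m_i(v,\tilde{\boldsymbol v}_{-i})].$$

**Definition 1 (Truthfulness).** A pair $(Q,M)$ of functions on $\mathcal V$ is *truthful* if
$$vQ(v)-M(v)\ge\max\{0,\;vQ(w)-M(w)\}\qquad\forall v,w\in\mathcal V.$$
A mechanism is *Knightian* for $\mathcal P$ if $(Q_i^{\mathbb P},M_i^{\mathbb P})$ is truthful for all $i$ and all $\mathbb P\in\mathcal P$. It is a *dominant strategy mechanism* if $(q_i(\cdot,\boldsymbol v_{-i}),m_i(\cdot,\boldsymbol v_{-i}))$ is truthful for all $i$ and all $\boldsymbol v_{-i}$.

Both notions include individual rationality and allow randomization. We denote by $z^{\rm Kn}(\mathcal P)$ and $z^{\rm DS}(\mathcal P)$ the suprema of $\inf_{\mathbb P\in\mathcal P}\mathrm{Rev}_{\mathbb P}$ over the two classes. Thus $z^{\rm Kn}(\mathcal P)$ is the optimal value of problem $(\mathcal{IMDP})$ of Koçyiğit et al. (2020), and $z^{\rm DS}\le z^{\rm Kn}$.

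For a nondecreasing $Q:\mathcal V\to[0,1]$ and $0\le y<Q(\overline v)$, let $p_Q(y)=\inf\{v:Q(v)>y\}$. Define
$$M_Q(v)=vQ(v)-\int_{\underline v}^vQ(x)\,\mathrm dx=\int_0^{Q(v)}p_Q(y)\,\mathrm dy.\tag{1}$$
The second expression represents $Q$ as a lottery over posted prices. It shows that $0\le M_Q(v)\le vQ(v)$. The *canonical payments* of an allocation rule $\boldsymbol q$, monotone or not, are
$$m_i(\boldsymbol v)=v_iq_i(\boldsymbol v)-\int_{\underline v}^{v_i}q_i(x,\boldsymbol v_{-i})\,\mathrm dx.$$
They are always ex-post individually rational, that is, $m_i(\boldsymbol v)\le v_iq_i(\boldsymbol v)$. We use the following standard facts throughout.

**Proposition 1 (Myerson 1981; Koçyiğit et al. 2020).**

*(i) If $(Q,M)$ is truthful, then $Q$ is nondecreasing and $M\le M_Q$.*

*(ii) If $Q_i^{\mathbb P}$ is nondecreasing for all $i$ and all $\mathbb P\in\mathcal P$, then $\boldsymbol q$ with its canonical payments is Knightian for $\mathcal P$.*

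*(iii) If $\mathbb P=F^I$ and $F$ has a positive density $f$, then the canonical payments yield the revenue $\mathbb E_{\mathbb P}[\sum_i\psi(\tilde v_i)q_i(\tilde{\boldsymbol v})]$, where $\psi(v)=v-(1-F(v))/f(v)$ is the virtual valuation.*

The two classes therefore differ only in where monotonicity is required: at every profile of rival bids, or on average under every prior.

## 3. Mechanism Design under Symmetric and Regular Priors

We begin with i.i.d. priors that are *regular*, meaning that their virtual valuations are nondecreasing.

**Assumption 1.** We have $\mathcal P=\{F_\theta^I:\theta\in\Theta\}$ for a compact metric space $\Theta$. The densities $f_\theta(v)$ are positive and jointly continuous, and each $\psi_\theta$ is nondecreasing. There is a closed interval $\mathcal J\subseteq\mathcal V$ such that, for all $\theta$, the function $\psi_\theta$ is negative to the left of $\mathcal J$ and positive to the right of $\mathcal J$, and the revenue curve $R_\theta(p)=p(1-F_\theta(p))$ is strictly concave on $\mathcal J$.

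For example, the regularity and concavity requirements hold with $\mathcal J=\mathcal V$ if all densities are nondecreasing.

For a probability distribution $\nu$ on $\Theta$, define
$$r_\nu(\boldsymbol v_{-i})=\operatorname*{arg\,max}_{p\in\mathcal V}\int R_\theta(p)\prod_{j\ne i}f_\theta(v_j)\,\nu(\mathrm d\theta),\qquad \phi_i^\nu(\boldsymbol v)=\int\psi_\theta(v_i)\prod_{j}f_\theta(v_j)\,\nu(\mathrm d\theta),$$
and set $W(\nu)=\int_{\mathcal V^I}\max_i\phi_i^\nu(\boldsymbol v)^+\,\mathrm d\boldsymbol v$. The *$\nu$-auction* offers the good to a highest bidder $i$, with ties broken in a fixed way, at the price $\max\{r_\nu(\boldsymbol v_{-i}),\max_{j\ne i}v_j\}$. This dominant strategy mechanism is the lookahead auction of Ronen (2001) for the mixture $\nu$. Its reserve is a posterior monopoly price, as in Segal (2003).

**Theorem 1.** *Under Assumption 1, $W$ has a minimizer $\nu^\star$, and the $\nu^\star$-auction is an optimal Knightian mechanism. In particular, $z^{\rm Kn}(\mathcal P)=z^{\rm DS}(\mathcal P)=W(\nu^\star)$.*

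Regularity ensures that the highest bidder is the most profitable buyer under every prior. Concavity ensures that the seller wants to serve him exactly when his value exceeds a threshold. The second property does not follow from the first.

**Theorem 2.** *For $I=2$, there are two regular distributions $F_1,F_2$ with positive densities on $[0,2]$ such that $z^{\rm Kn}(\{F_1^2,F_2^2\})>z^{\rm DS}(\{F_1^2,F_2^2\})$.*

In this example, the optimal auction sometimes takes the good away from a bidder who raises his bid. His overall chance of winning nevertheless rises under both priors. The next three sections determine how much can be gained from this freedom.

## 4. Mechanism Design under Finitely Many Priors

The $d=I-1$ rival bids are a sample from which the seller can learn the prior. By (1), a dominant strategy mechanism uses this sample to choose a lottery over prices. If the sample identifies the prior only with probability $\delta$, then it helps only with probability $\delta$. A Knightian mechanism can instead give the identified price the weight $1/\delta$ and offset it with a negative weight on another price. Only the *expected* weights need to be nonnegative.

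**Definition 2 (Certificate Scheme).** A *certificate scheme* consists of distributions $G_1,\dots,G_N$ on a finite set $\mathcal S$, a map $\kappa:\mathcal S^d\to\{0,1,\dots,N\}$ and a number $\delta>0$ such that
$$G_k^d(\kappa=k)=G_k^d(\kappa\ne0)=\delta\qquad\forall k=1,\dots,N.$$
Its *guessing probability* is $\beta=\frac1N\sum_{\boldsymbol s\in\mathcal S^d}\max_kG_k^d(\boldsymbol s)$.

**Proposition 2.** *For every certificate scheme and every $\epsilon\in(0,\frac12)$, there are an interval $\mathcal V$, an ambiguity set $\mathcal P=\{F_1^I,\dots,F_N^I\}$ and an ex-post individually rational mechanism with the following properties.*

*(i) The mechanism is Knightian for $\mathcal P$ and has worst-case revenue at least $\epsilon(1-\epsilon)^2$.*

*(ii) We have $z^{\rm DS}(\mathcal P)\le\epsilon(\beta+4\epsilon)$.*

*(iii) If $G^d(\kappa\ne0)\le\delta$ for every distribution $G$ on $\mathcal S$, then the mechanism is Knightian for the set of all i.i.d. priors on $\mathcal V^I$.*

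The construction interleaves many good prices for each prior. This keeps the allocation probabilities in $[0,1]$ despite the large signed weights.

**Theorem 3.** *If $\mathcal P$ consists of $K$ product distributions, then $z^{\rm Kn}(\mathcal P)\le Kz^{\rm DS}(\mathcal P)$. For every $I\ge2$ and every $K$, the factor $K$ is best possible. This remains true if the priors are i.i.d. and the Knightian mechanism must satisfy $0\le m_i(\boldsymbol v)\le v_iq_i(\boldsymbol v)$ at every profile.*

*Proof.* For a single product distribution, we have $z^{\rm Kn}(\{\mathbb P\})=z^{\rm DS}(\{\mathbb P\})$; see Myerson (1981) and, for distributions without densities, Monteiro and Svaiter (2010). For each $\mathbb P\in\mathcal P$, take a dominant strategy mechanism that is nearly optimal under $\mathbb P$, with its canonical payments. These payments are nonnegative. Running one of the $K$ mechanisms uniformly at random shows that
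$$z^{\rm DS}(\mathcal P)\ge\frac1K\min_{\mathbb P\in\mathcal P}z^{\rm Kn}(\{\mathbb P\})\ge\frac1Kz^{\rm Kn}(\mathcal P).$$

For the converse, let $\mathcal S=\{0,\dots,K\}$. Let $G_k$ put mass $\delta$ on $k$ and mass $1-\delta$ on $0$, and set $\kappa(\boldsymbol s)=s_1$. Then $\beta\le1/K+d\delta$. Proposition 2 yields a ratio of at least $(1-\epsilon)^2/(1/K+d\delta+4\epsilon)$, which tends to $K$ as $\epsilon=\delta\downarrow0$. The bounds on the payments are verified in Remark 1 in the appendix. ∎

In the worst case, a dominant strategy seller can therefore do essentially no better than to guess the prior.

## 5. Mechanism Design under Bounded Values

We now allow arbitrarily many priors and restrict the values instead. Let $\Gamma(I,H)$ be the supremum of $z^{\rm Kn}(\mathcal P)/z^{\rm DS}(\mathcal P)$ over all ambiguity sets of product distributions on $[1,H]^I$. A random reserve price that is uniform on the logarithmic scale gives $\Gamma(I,H)=O(\ln H)$. This bound is almost, but not quite, attained.

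**Theorem 4.** *As $H\to\infty$, we have, uniformly in $I\ge2$,*
$$\Gamma(I,H)=\Big(\frac{2C}{\pi}+o(1)\Big)\frac{\ln H}{\ln\ln H}.$$

The theorem follows from Propositions 3 and 4 below.

### 5.1. Conversion into Dominant Strategies

**Proposition 3.** *There is a function $\gamma(H)=(2C/\pi+o(1))\ln H/\ln\ln H$ with the following property for all sufficiently large $H$. From any mechanism $(\boldsymbol q,\boldsymbol m)$ on $[1,H]^I$, one can construct a dominant strategy mechanism $(\boldsymbol q',\boldsymbol m')$ such that*
$$\mathrm{Rev}_{\mathbb P}(\boldsymbol q,\boldsymbol m)\le\gamma(H)\,\mathrm{Rev}_{\mathbb P}(\boldsymbol q',\boldsymbol m')$$
*for every product distribution $\mathbb P$ under which the interim rules of $(\boldsymbol q,\boldsymbol m)$ are truthful.*

The idea is as follows. The seller would like to post prices where the interim allocation rises. She does not know the prior, so she sees only the possibly oscillating function $q_i(\cdot,\boldsymbol v_{-i})$. She applies a truncated Hilbert transform to this function on the logarithmic scale, and she uses the positive part as a density of reserve prices.

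The transform of any function with values in $[0,1]$ is bounded on average, so this density has total mass $O(\ln H)$ before normalization. The transform also commutes with expectations, and it magnifies each increment of a *monotone* function by a factor of about $\ln\ln H$.

### 5.2. The Worst Ambiguity Sets

**Proposition 4.** *For $I=2$, there are ambiguity sets $\mathcal P_H$ of i.i.d. priors on $[1,H]^2$ with*
$$\frac{z^{\rm Kn}(\mathcal P_H)}{z^{\rm DS}(\mathcal P_H)}\ge\Big(\frac{2C}{\pi}-o(1)\Big)\frac{\ln H}{\ln\ln H}.$$
*The same bound holds after adding any number of bidders whose value is 1.*

Here each prior has a single profitable price. A low rival bid rules out half of the candidate prices in a periodic pattern, which at most doubles the revenue of a dominant strategy seller. The Knightian seller answers each pattern with a square wave allocation. Averaged over the frequencies, these waves form a step of height $\Theta(1/\ln\ln H)$ at the right price. The factor $\ln\ln H$ has the same origin as the logarithmic growth of the triangular projection (Kwapień and Pełczyński 1970).

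## 6. Mechanism Design under Arbitrary I.I.D. Beliefs

One might suspect that these gains depend on the bidders sharing the seller's ambiguity set. We now drop that requirement.

**Definition 3 (Universal Mechanism).** A mechanism is *universal* if it is Knightian for the set of all i.i.d. priors on $\mathcal V^I$.

A universal mechanism is truthful for any bidder who regards his rivals as conditionally i.i.d. His belief may depend on his own value and may disagree with everybody else's. For $I=2$, point masses show that universal mechanisms have dominant strategies.

**Theorem 5.** *Let $d=I-1\ge2$.*

*(i) For every $\eta>0$, there are an interval $\mathcal V$, a finite set $\mathcal P$ of i.i.d. priors and an ex-post individually rational universal mechanism whose worst-case revenue over $\mathcal P$ is positive and at least $(d^d/d!-\eta)\,z^{\rm DS}(\mathcal P)$.*

*(ii) For every universal mechanism, there is a dominant strategy mechanism that earns at least the fraction $1/(I\cdot3.6^d)$ of its revenue under every i.i.d. prior.*

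*Proof.* For (i), let $\mathcal S=\{1,\dots,d\}\times\{1,\dots,n\}$. For $\boldsymbol k\in\{1,\dots,n\}^d$, let $G_{\boldsymbol k}$ be uniform on the $d$ points $(j,k_j)$. If the $d$ signals have distinct first coordinates, they determine a unique $\boldsymbol k$, and $\kappa$ returns its index. Otherwise, $\kappa=0$.

Let $G$ be any distribution on $\mathcal S$, and let $x_j$ be the probability that it assigns to the first coordinate $j$. The inequality of arithmetic and geometric means gives
$$G^d(\kappa\ne0)=d!\,x_1\cdots x_d\le d!/d^d=:\delta,$$
with equality for every $G_{\boldsymbol k}$. A sample with $\kappa=0$ leaves some $k_j$ unobserved, so its maximal likelihood is shared by at least $n$ indices. Hence $\beta\le\delta+1/n$. Now apply Proposition 2 with $n$ large and $\epsilon$ small.

For (ii), we may assume by Proposition 1 that the payments are canonical. All interim payments under i.i.d. priors are then nonnegative. Fix a bidder $i$, and write $\boldsymbol s=\boldsymbol v_{-i}$. For a nonempty $A\subseteq\{1,\dots,d\}$, let $(Q_i^A,M_i^A)$ be his interim rules under the i.i.d. prior whose marginal is the empirical distribution of $(s_j)_{j\in A}$. This pair is truthful and is determined by $\boldsymbol s$. We have
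$$|A|^dM_i^A(v_i)=\sum_{\boldsymbol j\in A^d}m_i(v_i,s_{j_1},\dots,s_{j_d}).$$
Inclusion–exclusion therefore yields
$$\sum_{\sigma}m_i(v_i,s_{\sigma(1)},\dots,s_{\sigma(d)})=\sum_A(-1)^{d-|A|}|A|^dM_i^A(v_i)\le\sum_A|A|^dM_i^A(v_i),\tag{2}$$
where $\sigma$ ranges over all permutations.

Let $B=\sum_A|A|^d/d!$. The new mechanism draws $i$ uniformly, draws $A$ with probability $|A|^d/(d!B)$, and applies $(Q_i^A,M_i^A)$ to bidder $i$ alone. It has dominant strategies. Taking expectations in (2) under an i.i.d. prior shows that it earns at least the fraction $1/(IB)$ of the original revenue. Finally, $x^d/d!\le e^{tx}/t^d$ for $x\ge0$ and $t>0$. Hence $B\le((1+e^t)/t)^d$, which is less than $3.6^d$ for $t=5/4$. ∎

The factor $d^d/d!$ equals 2 for three bidders and 4.5 for four bidders, and it grows like $e^d/\sqrt{2\pi d}$. The identity in (2) is the classical polarization formula. It is closely related to the signed de Finetti representations of finite exchangeable sequences (Janson et al. 2016).

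## 7. Conclusion

With independent values, the equivalence of Bayesian and dominant strategy auctions does not extend from one prior to several. It survives for symmetric and regular priors under Assumption 1, where the optimal mechanism is a second price auction with a learned reserve. In general, its failure can cost a factor of $K$ with $K$ priors, and a factor of about $0.583\ln H/\ln\ln H$ with values in $[1,H]$. With three or more bidders, even truthfulness under every i.i.d. prior does not restore it.

Several questions remain open. We have no closed form for the optimal mechanism under regular priors that violate the concavity condition. The exponential rate in Theorem 5 is only located between $e$ and $3.6$. Finally, the mechanisms behind Proposition 4 and Theorem 5(i) pay a bidder at some profiles. The model permits this, but we have not determined the corresponding gaps when subsidies are forbidden.

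## References

Anunrojwong J, Balseiro SR, Besbes O (2023) Robust auction design with support information. arXiv:2305.09065.

Bachrach N, Chen YC, Talgam-Cohen I, Yang X, Zhang W (2026) Revenue guarantee equivalence between dominant-strategy and Bayesian mechanisms. arXiv:2610.29208.

Bergemann D, Morris S (2005) Robust mechanism design. *Econometrica* 73(6):1771–1813.

Bewley TF (2002) Knightian decision theory. Part I. *Decisions in Economics and Finance* 25(2):79–110.

Chung KS, Ely JC (2007) Foundations of dominant-strategy mechanisms. *Review of Economic Studies* 74(2):447–476.

Crémer J, McLean RP (1988) Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica* 56(6):1247–1257.

Davis B (1974) On the weak type (1,1) inequality for conjugate functions. *Proceedings of the American Mathematical Society* 44(2):307–311.

Dhangwatnotai P, Roughgarden T, Yan Q (2015) Revenue maximization with a single sample. *Games and Economic Behavior* 91:318–333.

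Feng Y, Hartline JD (2018) An end-to-end argument in mechanism design (prior-independent auctions for budgeted agents). *IEEE Symposium on Foundations of Computer Science*.

Gershkov A, Goeree JK, Kushnir A, Moldovanu B, Shi X (2013) On the equivalence of Bayesian and dominant strategy implementation. *Econometrica* 81(1):197–220.

Janson S, Konstantopoulos T, Yuan L (2016) On a representation theorem for finitely exchangeable random vectors. *Journal of Mathematical Analysis and Applications* 442(2):703–714.

Koçyiğit Ç, Bayrak HI, Pınar MÇ (2018) Robust auction design under multiple priors by linear and integer programming. *Annals of Operations Research* 260:233–253.

Koçyiğit Ç, Iyengar G, Kuhn D, Wiesemann W (2020) Distributionally robust mechanism design. *Management Science* 66(1):159–189.

Kwapień S, Pełczyński A (1970) The main triangle projection in matrix spaces and its applications. *Studia Mathematica* 34:43–68.

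Ledyard JO (1978) Incentive compatibility and incomplete information. *Journal of Economic Theory* 18(1):171–189.

Lopomo G, Rigotti L, Shannon C (2014) Uncertainty in mechanism design. Technical report.

Lucking-Reiley D (2000) Vickrey auctions in practice: From nineteenth-century philately to twenty-first-century e-commerce. *Journal of Economic Perspectives* 14(3):183–192.

Manelli AM, Vincent DR (2010) Bayesian and dominant-strategy implementation in the independent private-values model. *Econometrica* 78(6):1905–1938.

Monteiro PK, Svaiter BF (2010) Optimal auction with a general distribution: Virtual valuation without densities. *Journal of Mathematical Economics* 46(1):21–31.

Myerson RB (1981) Optimal auction design. *Mathematics of Operations Research* 6(1):58–73.

Ronen A (2001) On approximating optimal auctions. *ACM Conference on Electronic Commerce*, 11–17.

Segal I (2003) Optimal pricing mechanisms with unknown demand. *American Economic Review* 93(3):509–529.

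Whitmeyer M (2026) Wherefore BIC = DIC? arXiv:2609.26223.

## Appendix. Proofs

**Proof of Theorem 1.** Fix $\nu$ and $\boldsymbol v_{-i}$. Since $R_\theta'=-\psi_\theta f_\theta$, the objective in the definition of $r_\nu$ has derivative $-\phi_i^\nu(p,\boldsymbol v_{-i})$. By Assumption 1, this derivative is continuous, positive to the left of $\mathcal J$, strictly decreasing on $\mathcal J$ and negative to the right of $\mathcal J$. Thus $r_\nu(\boldsymbol v_{-i})$ is unique, and $\phi_i^\nu$ is negative below it and positive above it.

Since every $\psi_\theta$ is nondecreasing, a highest bidder maximizes $\phi_i^\nu(\boldsymbol v)$ over $i$. The allocation rule $\boldsymbol q^\nu$ of the $\nu$-auction therefore maximizes $\sum_i\phi_i^\nu q_i$ almost everywhere.

Write $\rho_\theta(\boldsymbol q)$ for the revenue of the canonical payments under $F_\theta^I$. Proposition 1(iii) gives
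$$\int\rho_\theta(\boldsymbol q)\,\nu(\mathrm d\theta)\le W(\nu)\quad\text{for every }\boldsymbol q,\text{ with equality for }\boldsymbol q=\boldsymbol q^\nu.\tag{3}$$
By Proposition 1(i), it follows that $z^{\rm Kn}(\mathcal P)\le W(\nu)$. Dominated convergence shows that $W$ is weakly continuous, so it has a minimizer $\nu^\star$.

Fix $\theta$. For $t\in(0,1)$, let $\nu_t$ mix $\nu^\star$ with weight $1-t$ and the point mass at $\theta$ with weight $t$. Then (3) implies
$$W(\nu^\star)\le W(\nu_t)\le(1-t)W(\nu^\star)+t\rho_\theta(\boldsymbol q^{\nu_t}).$$
Hence $\rho_\theta(\boldsymbol q^{\nu_t})\ge W(\nu^\star)$. Each $\phi_i^{\nu^\star}$ is nonzero almost everywhere, so $\boldsymbol q^{\nu_t}\to\boldsymbol q^{\nu^\star}$ almost everywhere as $t\downarrow0$. Thus $\rho_\theta(\boldsymbol q^{\nu^\star})\ge W(\nu^\star)$ for every $\theta$. The payments of the $\nu^\star$-auction are canonical, which completes the proof. ∎

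**Proof of Theorem 2.** Let $\eta>0$ be small, and set $c_1=\eta$ and $c_2=-\eta$. Let $\gamma_2=2$, and let $\gamma_1\in[1,3]$ be chosen below. On $[0,1)$, take $f_1(v)=\frac18+\frac v4$ and $f_2(v)=\frac14$. On the rest of $[0,2]$, take
$$1-F_k(v)=\begin{cases}\dfrac34\cdot\dfrac{1-c_k}{v-c_k}&1\le v\le1+\eta,\\[2ex] \big(1-F_k(1+\eta)\big)\Big(\dfrac{2-v}{1-\eta}\Big)^{\gamma_k}&1+\eta<v\le2.\end{cases}$$
The densities may be given any positive value at $v=2$. The virtual valuation $\psi_k$ is increasing and at most $-1$ on $[0,1)$. It equals $c_k$ on $[1,1+\eta]$, and it is increasing and at least $2\eta$ thereafter. Both distributions are thus regular.

*Step 1: The mechanism.* Define $\phi_i^\nu$ and $W(\nu)$ as in Section 3, with $\nu=(\frac47,\frac37)$. Let $x$ be the higher and $y$ the lower value. The higher bidder has the larger $\phi_i^\nu$. It is negative if $x<1$ and positive if $x>1+\eta$. In between, it has the sign of $4\ell(x)\ell(y)-3$, where $\ell=f_1/f_2$ satisfies
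$$\ell(v)=\tfrac12+v\ \text{ on }[0,1),\qquad\ell(v)=\frac{1-\eta}{1+\eta}\Big(\frac{v+\eta}{v-\eta}\Big)^2\ \text{ on }[1,1+\eta].$$
For small $\eta$, this sign is positive exactly when $y>y^\star(x):=3/(4\ell(x))-\frac12$. The function $y^\star$ is strictly increasing, equals $\frac14+O(\eta)$ and has derivative $O(\eta)$.

Let $\boldsymbol q^\star$ serve the higher bidder exactly when his $\phi_i^\nu$ is positive. Its interim allocation under $F_k^2$ is $0$ below $1$, is $F_k(x)-F_k(y^\star(x))$ on $[1,1+\eta]$, and is $F_k(x)$ above $1+\eta$. The middle piece has derivative $\frac34+O(\eta)>0$. With canonical payments, $\boldsymbol q^\star$ is therefore Knightian.

*Step 2: Equal revenues.* The rule $\boldsymbol q^\star$ does not depend on $\gamma_1$, and its revenue under $F_1^2$ is continuous in $\gamma_1$. As $\eta\downarrow0$, its revenue under $F_k^2$ tends to that of the second price auction with reserve 1 under the limiting prior, which is
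$$\frac{15}{16}+\frac9{16(2\gamma_k+1)}.$$
For small $\eta$, the intermediate value theorem thus provides a $\gamma_1\in[1,3]$ for which the two revenues agree. Their $\nu$-average is $W(\nu)$, so $z^{\rm Kn}\ge W(\nu)$.

*Step 3: Dominant strategies.* Fix $v_2=y$ strictly between $y^\star(1)$ and $y^\star(1+\eta)$. On $[1,1+\eta]$, the function $\phi_1^\nu(\cdot,y)$ is positive below some interior point $x_y$ and negative above it, while $\phi_2^\nu(\cdot,y)$ is negative. Let $A_y>0$ and $B_y>0$ be the integrals of the positive and negative parts of $\phi_1^\nu(\cdot,y)$ over this interval.

If $q_1(\cdot,y)$ is nondecreasing, then on this segment it falls short of the pointwise optimum by at least
$$(1-q_1(x_y,y))A_y+q_1(x_y,y)B_y\ge\min\{A_y,B_y\}.$$
Consequently, $z^{\rm DS}\le W(\nu)-\int\min\{A_y,B_y\}\,\mathrm dy<W(\nu)$. ∎

**Proof of Proposition 2.** Set $\lambda=\epsilon/I$, and identify $\mathcal S$ with a subset of $[0,\epsilon\lambda]$. Call a value *low* if it is less than 1. A low value in $\mathcal S$ is its own signal, and all other low values are assigned one fixed signal.

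Choose an integer $T$ so large that $c=1/(T+1/\delta)$ satisfies $cT\ge1-\epsilon$. For $n=1,\dots,T(N+1)$, define the price $p_n=\epsilon^{-n}$ and its label $\ell(n)=n\bmod(N+1)$. The labels run through $T$ cycles $1,\dots,N,0$. Let $\mathcal V=[0,p_{T(N+1)}]$.

The distribution $F_k$ puts mass $\lambda/p_n$ on each $p_n$ with label $k$. These masses sum to at most $\lambda$, and the remaining mass is distributed on $\mathcal S$ according to $G_k$. Under $F_k^I$, all rivals of a given bidder are therefore low with probability at least $1-\epsilon$.

*The mechanism.* Define
$$D_k=\frac{\mathbf 1\{\kappa=k\}}\delta\quad(k\ge1),\qquad D_0=1-\frac{\mathbf 1\{\kappa\ne0\}}\delta.$$
If all rivals of bidder $i$ are low and have the signals $\boldsymbol s$, set
$$q_i(\boldsymbol v)=c\sum_{n:\,p_n\le v_i}D_{\ell(n)}(\boldsymbol s),\qquad m_i(\boldsymbol v)=c\sum_{n:\,p_n\le v_i}p_nD_{\ell(n)}(\boldsymbol s).\tag{4}$$
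Otherwise, set $q_i=m_i=0$. These payments are canonical.

Each complete cycle contributes $c$ to $q_i$, and an incomplete cycle contributes $0$ or $c/\delta$. Hence $0\le q_i\le1$. A positive $q_i$ requires that $i$ is the only bidder who is not low, so $\sum_iq_i\le1$.

Consider any i.i.d. prior. If low values have probability zero, the interim rules vanish. Otherwise, let $G$ be the distribution of the signal of a low value. The interim allocation is a step function whose jump at $p_n$ is a positive multiple of $\mathbb E_{G^d}[D_{\ell(n)}]$. All jumps are nonnegative if $G^d(\kappa\ne0)\le\delta$. By Proposition 1(ii), this proves (iii) and shows that the mechanism is Knightian for $\mathcal P$.

Under $F_k^I$, the jump at each of the $T$ prices with label $k$ is at least $c(1-\epsilon)$. Each of these prices satisfies $p_nF_k([p_n,\overline v])\ge\lambda$. The revenue is thus at least $ITc(1-\epsilon)\lambda\ge\epsilon(1-\epsilon)^2$, which proves (i).

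*Dominant strategies.* Give any price $p\in\mathcal V$ the label of the smallest $p_n\ge p$. Then
$$pF_k([p,\overline v])\le\epsilon\lambda+\lambda\mathbf 1\{\ell(n)=k\}+\lambda\sum_{j\ge1}\epsilon^j\le\lambda\big(\mathbf 1\{\ell(n)=k\}+3\epsilon\big).$$
Take a dominant strategy mechanism and a bidder $i$. By Proposition 1(i) and (1), his payment is at most that of a price lottery determined by $\boldsymbol v_{-i}$. Let $a_k(\boldsymbol v_{-i})$ be the probability that this lottery gives to the label $k$, so that $\sum_ka_k\le1$. His expected payment under $F_k^I$ is at most
$$\lambda\big(\mathbb E_{F_k^d}[a_k]+3\epsilon\big)\le\lambda\big(\mathbb E_{G_k^d}[a_k]+4\epsilon\big).$$
The average of $\mathbb E_{G_k^d}[a_k]$ over $k$ is at most $\beta$. Summing over the bidders proves (ii). ∎

**Remark 1.** Suppose that $\epsilon\le\delta$, and delete the terms with label 0 from the payments in (4). Since $\mathbb E_{G_k^d}[D_0]=0$, the interim rules under $\mathcal P$ do not change, so (i) still holds. The new payments are nonnegative. A complete cycle contributes $c$ to $q_i$ and at most $c\epsilon v_i/\delta\le cv_i$ to $m_i$. An incomplete cycle contributes to $m_i$ at most $v_i$ times its contribution to $q_i$. Thus $0\le m_i\le v_iq_i$.

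The proof of Proposition 3 needs a sharp bound for a truncated conjugate function. The subordination argument below is classical, and the same constant governs the weak type inequality of Davis (1974).

**Lemma 1.** *For $0<a<b$, let*
$$g(t)=\frac12\ln\frac{\cosh b-\cos t}{\cosh a-\cos t}.$$
*For every Borel function $x:[0,2\pi)\to[0,1]$, the function $h(\theta)=\int_0^{2\pi}g'(\theta-t)x(t)\,\mathrm dt$ satisfies $|h|\le g(0)$ and $\int_0^{2\pi}h(\theta)^+\,\mathrm d\theta\le4C$.*

*Proof.* The function $g$ is positive, even, periodic and decreasing on $[0,\pi]$. The positive and negative parts of $g'$ each integrate to $g(0)-g(\pi)$ over a period, which gives the first bound. Since $h$ has mean zero, it remains to show that $|h|$ has mean at most $4C/\pi$. We may assume that $x$ is not almost everywhere constant.

Let $X$ be the Poisson integral of $x$ on the unit disc, so that $0<X<1$. Let $Y$ be its harmonic conjugate,
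$$Y(re^{\mathrm i\theta})=\frac1\pi\int_0^{2\pi}\sum_{n\ge1}r^n\sin(n(\theta-t))\,x(t)\,\mathrm dt.$$
Set $r_1=e^{-a}$, $r_2=e^{-(a+b)/2}$ and $r_3=e^{-b}$. We have $g'(t)=\sum_{n\ge1}(r_3^n-r_1^n)\sin nt$, and therefore
$$h(\theta)=\pi\big[Y(r_3e^{\mathrm i\theta})-Y(r_1e^{\mathrm i\theta})\big].$$

Let $U$ be the Poisson integral of $t\mapsto|\ln|t||$ on the upper half-plane. The Poisson integral of $\ln|t|$ is $\ln|\zeta|$, so $U(\zeta)\ge|\ln|\zeta||$. For $\alpha\in(0,\pi)$, the substitution $t\mapsto1/t$ on $|t|>1$ and a power series expansion give
$$U(e^{\mathrm i\alpha})=\frac2\pi\int_{-1}^1\frac{-\ln|t|\,\sin\alpha}{1-2t\cos\alpha+t^2}\,\mathrm dt=\frac4\pi\sum_{n\text{ odd}}\frac{\sin n\alpha}{n^2}.$$
Its derivative in $\alpha$ is $\frac2\pi\ln\cot(\alpha/2)$. Its maximum is thus attained at $\alpha=\pi/2$ and equals $4C/\pi$.

Fix $z=r_2e^{\mathrm i\theta'}$. The analytic function $\Phi=\exp\big(\mathrm i\pi(X+\mathrm iY)+\pi Y(z)\big)$ maps the disc into the upper half-plane, and $|\Phi(z)|=1$. The harmonic function $U\circ\Phi$ dominates $\pi|Y-Y(z)|$. Let $P$ be the Poisson kernel with parameter $r_2/r_1=r_3/r_2$, normalized to have integral 1. The Poisson formula yields
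$$\int_0^{2\pi}\pi\big|Y(r_1e^{\mathrm i\theta})-Y(r_2e^{\mathrm i\theta'})\big|\,P(\theta-\theta')\,\mathrm d\theta\le U(\Phi(z))\le\frac{4C}\pi.\tag{5}$$
It also yields $Y(r_3e^{\mathrm i\theta})=\int Y(r_2e^{\mathrm i\theta'})P(\theta-\theta')\,\mathrm d\theta'$. Thus $|h(\theta)|$ is at most the integral over $\theta'$ of the integrand in (5). Integrating over $\theta$ and applying (5) completes the proof. ∎

**Proof of Proposition 3.** Set
$$L=\ln H,\quad\epsilon=1/\ln L,\quad a=(2\pi-2\epsilon)/L,\quad b=\epsilon^2,\quad\Lambda=\ln(b/a)=(1+o(1))\ln L.$$
Take $H$ so large that $b<1$ and $\Lambda\ge4$, and let $g$ be as in Lemma 1. We have $t^2/2\le\cosh t-1\le t^2$ for $|t|\le1$, and $1-\cos t\le t^2/2$ for all $t$. These bounds give
$$g(0)\le\Lambda+1,\qquad g(ar)\ge\Lambda-\tfrac12\ln(2+r^2)\quad\forall r\in\mathbb R.\tag{6}$$
Moreover, $g(\epsilon)\le b^2/(2(1-\cos\epsilon))=o(1)$. We may therefore assume that $g(\epsilon)\le1$.

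*Step 1: The reserve prices.* Fix $i$ and $\boldsymbol v_{-i}$. Define $x(\epsilon+au)=q_i(e^u,\boldsymbol v_{-i})$ for $u\in[0,L]$. Extend $x$ by $0$ on $[0,\epsilon)$ and by $q_i(H,\boldsymbol v_{-i})$ on $(2\pi-\epsilon,2\pi)$. With $h$ from Lemma 1, put
$$w_i(u\mid\boldsymbol v_{-i})=\frac{h(\epsilon+au)^++g(\epsilon)}B,\qquad B=\frac{4C}a+g(\epsilon)L=\Big(\frac{2C}\pi+o(1)\Big)L.$$
Then $\int_0^Lw_i\,\mathrm du\le1$ and $w_i\le(\Lambda+2)/B$.

Let $\mathcal A$ be the second price auction in which the highest bidder $i$ faces the reserve $e^u$, where $u$ has density $w_i(\cdot\mid\boldsymbol v_{-i})$. With the remaining probability, there is no sale. This is a dominant strategy mechanism. It collects from the highest bidder $i$ at least
$$\hat m_i(\boldsymbol v)=\int_0^{\ln v_i}e^uw_i(u\mid\boldsymbol v_{-i})\,\mathrm du.$$
We define $\hat m_i$ by this formula for all bidders. With $\gamma_0=B/(\Lambda-1)$, the bound on $w_i$ gives
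$$\gamma_0\hat m_i(\boldsymbol v)\le2v_i.\tag{7}$$

*Step 2: Comparison of interim payments.* Fix $\mathbb P$ as in the proposition, and write $Q=Q_i^{\mathbb P}$ and $p=p_Q$. For almost every $\theta$, the expectation of $x(\theta)$ over $\tilde{\boldsymbol v}_{-i}$ equals $\int_0^{Q(H)}\mathbf 1\{\theta\ge\epsilon+a\ln p(y)\}\,\mathrm dy$. Hence
$$\mathbb E[h(\theta)]=\int_0^{Q(H)}\big[g(\theta-\epsilon-a\ln p(y))-g(\theta)\big]\,\mathrm dy.$$
Since $g(\theta)\le g(\epsilon)$ on $[\epsilon,2\pi-\epsilon]$, we obtain
$$B\,\mathbb E[w_i(u\mid\tilde{\boldsymbol v}_{-i})]\ge\int_0^{Q(H)}g\big(a(u-\ln p(y))\big)\,\mathrm dy.$$
Multiply by $e^u$ and integrate over $u\in[0,\ln v]$. As $g\ge0$, we may restrict the integration to $y<Q(v)$ and $u\le\ln p(y)$, noting that $p(y)\le v$ there. Jensen's inequality gives $\int_0^\infty e^{-r}\frac12\ln(2+r^2)\,\mathrm dr\le\frac12\ln4<1$. By (6) and (1),
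$$B\,\mathbb E[\hat m_i(v,\tilde{\boldsymbol v}_{-i})]\ge\int_0^{Q(v)}\big[\Lambda(p(y)-1)-p(y)\big]\,\mathrm dy=(\Lambda-1)M_Q(v)-\Lambda Q(v).$$
Therefore
$$M_i^{\mathbb P}(v)\le\gamma_0\,\mathbb E[\hat m_i(v,\tilde{\boldsymbol v}_{-i})]+2Q_i^{\mathbb P}(v).\tag{8}$$

*Step 3: The bidders who are not highest.* Let $\tilde s$ be the second highest value, so that $S=\mathbb E[\tilde s]\ge1$ is the revenue of the Vickrey auction. Let $\tau$ be a median of $\tilde s$. Then $\max\{\tau,2\}\le2S$. We use $M_i^{\mathbb P}(v)\le\tau Q_i^{\mathbb P}(v)$ for $v\le\tau$, and (8) for $v>\tau$. Together with $\sum_iq_i\le1$ and (7), this yields
$$\mathrm{Rev}_{\mathbb P}(\boldsymbol q,\boldsymbol m)\le2S+\gamma_0\mathrm{Rev}_{\mathbb P}(\mathcal A)+2\,\mathbb E\Big[\sum_{i\ne i^\star}\tilde v_i\mathbf 1\{\tilde v_i>\tau\}\Big],$$
where $i^\star$ is the highest bidder selected by $\mathcal A$.

Let $\tilde n(t)$ be the number of values that exceed $\max\{t,\tau\}$. The last expectation equals $\int_0^\infty\mathbb E[(\tilde n(t)-1)^+]\,\mathrm dt$. Set $\rho(t)=\mathbb P(\tilde n(t)\ge2)\le\frac12$. Inspecting the independent bidders one at a time and restarting the count after every second success shows that $\mathbb P(\tilde n(t)\ge2j)\le\rho(t)^j$. Hence
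$$\mathbb E[(\tilde n(t)-1)^+]\le2\sum_{j\ge1}\rho(t)^j\le4\rho(t)\le4\,\mathbb P(\tilde s>t).$$
We conclude that $\mathrm{Rev}_{\mathbb P}(\boldsymbol q,\boldsymbol m)\le\gamma_0\mathrm{Rev}_{\mathbb P}(\mathcal A)+10S$.

Mixing $\mathcal A$ and the Vickrey auction in the proportion $\gamma_0:10$ proves the claim with $\gamma(H)=\gamma_0+10$. This mixture does not depend on $\mathbb P$. ∎

**Proof of Proposition 4.** Let $L=\ln H$ be large, and set $\epsilon=1/\ln L$ and $Z=\ln(L/\epsilon^2)=(1+o(1))\ln L$.

*Step 1: The priors.* A signal is a pair $(\omega,\varphi)\in(0,\infty)\times[0,2\pi)$. We identify the signals with the values in $[1,2)$ through a Borel isomorphism. Under the reference distribution $G$, the frequency $\omega$ has the probability density
$$\frac{e^{-\epsilon^2\omega}-e^{-L\omega}}{Z\omega},$$
and the phase $\varphi$ is independent and uniform.

For $t\in[3\ln L,L]$, let $G_t$ have the same distribution of $\omega$. Given $\omega$, let $\varphi$ be uniform on the half circle centered at $\omega(t-\epsilon)$. Thus $G_t\le2G$. Let $F_t$ put the mass $L^2e^{-t}\le1/L$ on the value $e^t$, and let it distribute the rest according to $G_t$. Set $\mathcal P_H=\{F_t^2:t\in[3\ln L,L]\}$.

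*Step 2: A Knightian mechanism.* If $v_i\ge2$ and the other bidder reports a signal $(\omega,\varphi)$, set
$$q_i(\boldsymbol v)=\Big(1-\frac1Z\Big)\mathbf 1\{\sin(\omega\ln v_i-\varphi)>0\}+\frac{\ln v_i}{ZL}.$$
Otherwise, set $q_i=0$. Then $0\le q_i\le1$, and at most one bidder is served. We use the canonical payments.

Write $u=\ln v_i$ and $r=u-t+\epsilon$. Under $G_t$ and conditionally on $\omega$, the indicator has the expectation
$$\frac12+\frac1\pi\arcsin(\sin\omega r)=\frac12+\frac4{\pi^2}\sum_{j\ge0}\frac{(-1)^j\sin((2j+1)\omega r)}{(2j+1)^2}.$$
We integrate over $\omega$ using $\int_0^\infty e^{-c\omega}\omega^{-1}\sin(y\omega)\,\mathrm d\omega=\arctan(y/c)$. The interim allocation under $F_t^2$ at $v_i\ge2$ is therefore
$$(1-L^2e^{-t})\left[\Big(1-\frac1Z\Big)\Big(\frac12+\frac{\Psi(r/\epsilon^2)-\Psi(r/L)}{2Z}\Big)+\frac u{ZL}\right],$$
where
$$\Psi(y)=\frac8{\pi^2}\sum_{j\ge0}\frac{(-1)^j\arctan((2j+1)y)}{(2j+1)^2}.$$
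The function $\Psi$ is odd and tends to $4C/\pi$ at infinity. Its derivative is an alternating series with decreasing terms, so $0\le\Psi'\le8/\pi^2<1$. The term $u/(ZL)$ therefore outweighs the decrease caused by $\Psi(r/L)$. The interim allocation is nondecreasing, and the mechanism is Knightian for $\mathcal P_H$.

Between $u=t-2\epsilon$ and $u=t$, the interim allocation rises by at least $(1-1/L)(1-1/Z)\Psi(1/\epsilon)/Z$. By (1), a bidder with value $e^t$ pays at least $e^{t-2\epsilon}$ times this amount. Each of the two bidders has this value with probability $L^2e^{-t}$. Hence
$$z^{\rm Kn}(\mathcal P_H)\ge\Big(\frac{8C}\pi-o(1)\Big)\frac{L^2}{\ln L}.\tag{9}$$

*Step 3: Dominant strategies.* Take any dominant strategy mechanism. We may assume that its payments are canonical and hence nonnegative. Since $\int_{\ln p}^\infty pe^{-t}\,\mathrm dt=1$ for every price $p$, equation (1) gives
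$$\int_0^Le^{-t}m_i(e^t,\boldsymbol v_{-i})\,\mathrm dt\le1\qquad\forall\boldsymbol v_{-i}.\tag{10}$$
We split the revenue under $F_t^2$ into three parts.

- Bidders with values below 2 pay at most 2 in total.
- A bidder with value $e^t$ whose rival reports a signal contributes at most $2L^2e^{-t}\int m_i(e^t,s)\,G(\mathrm ds)$, because $G_t\le2G$. By (10), the two bidders' contributions integrate over $t$ to at most $4L^2$.
- The event that both values equal $e^t$ contributes at most $L^4e^{-t}$. This integrates over $t\ge3\ln L$ to at most $L$.

Averaging over $t$ gives
$$z^{\rm DS}(\mathcal P_H)\le2+\frac{4L^2+L}{L-3\ln L}=(4+o(1))L.$$
Dividing (9) by this bound proves the claim for two bidders.

Additional bidders with value 1 are never served in Step 2. In Step 3, their values are constant and their payments fall under the first part. Both bounds therefore remain valid. ∎
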